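\documentclass[preprint]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}
\title{Price of Anarchy in Multi-Server Preemptive Priority Queues:\\ Pigou's Constant and Integer Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an $M|G|k$ queue whose customers, knowing neither the queue state nor their own service times, may buy preemptive-resume priority. With one server, the price of anarchy is at most $4/3$. We study its worst case with $k$ servers, over all fees and all service distributions of finite variance. As the offered load tends to zero, the worst case tends to $\left(1-k(k+1)^{-(k+1)/k}\right)^{-1}$, which is the price of anarchy of selfish routing with latencies of degree $k$. At a fixed offered load in $(0,k)$, the worst case is finite if and only if the load is not an integer. In particular, there is no finite bound for two servers at $50\%$ utilization.
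\end{abstract}
\end{frontmatter}

\section{Introduction}

Preemptive priority is commonly offered in computing clusters and cloud platforms, where many servers share one pool of jobs. The standard models of buying such priority have a single server. Hassin and Haviv \cite[pp.~83--85]{HH} treat exponential service. Chamberlain and Starobinski \cite{CS} allow general service and obtain a tight bound of $4/3$ on the price of anarchy, approached in light traffic. They study revenue in \cite{CS2}, and Haviv \cite{Haviv} analyzes a related queue in which priorities are drawn by lottery.

The number $4/3$ is also the price of anarchy of selfish routing with linear latencies \cite{RT}, and it recurs in routing with uniformly priced priority lanes \cite{LSU}. We ask whether the agreement is an accident, and what becomes of the bound when servers are added. We know of no earlier work on either question. The proof in \cite{CS} uses a formula for the mean wait in terms of two moments of service. No such formula exists with several servers, even under first-come first-served (FCFS) \cite{GHDZ}, and priority queues with phase-type service are evaluated numerically \cite{HOSW}.

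The closest multi-server results concern FCFS. Burman and Smith \cite{BS} found the light traffic wait for a fixed phase-type distribution (see also \cite{DR}). Following Scheller-Wolf and Vesilo \cite{SV}, Foss and Korshunov \cite{FK} showed that at non-integer loads the mean wait is finite exactly when a minimum of residual service times has finite mean. Blanchet and Murthy \cite{BM} showed that a half-loaded two-server queue has a further source of delay, since one long job leaves the other server critically loaded. We use these ideas. A price of anarchy, however, requires estimates that allow preemption and are uniform in the service distribution.

Our model has $k$ identical servers and Poisson arrivals. Each customer either pays a fee $C\ge0$ to be \emph{premium} or stays \emph{ordinary}, without seeing the queue or her own service time. Premium customers outrank ordinary ones, and within a class earlier arrivals outrank later ones. The $k$ highest ranked customers present are served, and interrupted service resumes on any server without loss. A customer's \emph{wait} is all the time she is present but not in service. Her cost is her wait plus any fee.

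We write $\lambda$ for the arrival rate and $\phi$ for the probability that a customer buys priority. Service times are independent copies of a variable $S>0$ with mean $1/\mu$ and finite second moment $K/\mu^2$. The offered load is $\rho=\lambda/\mu<k$. Except in Section~\ref{sec:integer}, we choose the time unit so that $\mu=1$. Let
\[
\bar F(x)=P(S>x),\qquad G(x)=\int_x^\infty \bar F(y)\,dy,\qquad I_n=\int_0^\infty G(x)^n\,dx .
\]
Thus $I_n$ is the mean of the minimum of $n$ independent residual service times. We have $I_n\le I_1=K/2$, and $I_n\ge 1/(n+1)$ because $G(x)\ge 1-x$. Finally, let
\[
p(\phi)=1-\phi+\phi^{k+1},\qquad
\alpha_k=\frac{1}{\min_{[0,1]}p}=\frac{1}{1-k(k+1)^{-(k+1)/k}} .
\]
The function $p$ is the total cost in Pigou's network, where a unit flow is split between links of latency $1$ and $\phi^k$. The constant $\alpha_k$ is the price of anarchy of routing with polynomial latencies of degree at most $k$ and nonnegative coefficients \cite{Rough}. It satisfies $\alpha_1=4/3$, $\alpha_2\approx1.626$, and $\alpha_k\sim k/\ln k$.

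Our main result, Theorem~\ref{thm:poa}, concerns the supremum of the price of anarchy over fees and service distributions. This supremum tends to $\alpha_k$ as $\rho\to0$, so the number of servers plays the role of the degree. It is finite at every non-integer load, and infinite at each of $\rho=1,\dots,k-1$. Along the way, we determine the mean wait at each non-integer load up to factors that depend only on $k$ and $\rho$.

\section{Equilibrium Analysis}

Let $E[W_p]$ and $E[W_o]$ be the mean waits of a customer who chooses the premium or the ordinary class when the others use strategy $\phi$. The value of priority is
\[
C(\phi)\triangleq E[W_o]-E[W_p].
\]
A strategy $\phi$ is an equilibrium if $\phi>0$ implies $C\le C(\phi)$, and $\phi<1$ implies $C\ge C(\phi)$. Since we have no formula for $C(\phi)$, we begin by bounding the waits.

Let $N$ be the number of customers present. Let $r_1\ge r_2\ge\cdots$ be their remaining service times, with $r_l=0$ for $l>N$. We work with
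\[
Y_i=\sum_{l\ge i}r_l,\qquad 1\le i\le k,
\]
the work left after the $i-1$ longest jobs are set aside. Put $r_0=Y_0=\infty$.

To see that a steady state exists, choose $b$ with $\rho+k\rho G(b)<k$. Outside the set $\{N<k,\ r_1\le b\}$, the function $Y_1+k\max(r_1,b)$ falls at rate at least $k$. Arrivals raise it at mean rate at most $\rho+k\rho G(b)$. On that set the function is bounded, and the system empties within time $b$ with probability at least $e^{-\rho b}$. Hence busy cycles have finite mean. We use the stationary system on the whole time axis, whose law is also the law seen by Poisson arrivals.

An arrival adds one element, $\min(S,r_{i-1})$, to the multiset $\{r_l:l\ge i\}$. Between arrivals, $Y_i$ falls continuously at some rate $v_i\ge0$. At most $i-1$ servers work on the jobs set aside, so
\begin{equation}\label{eq:rate}
v_i\ge k-i+1\ \text{ if } N\ge k,\qquad v_i\ge1\ \text{ if } Y_i>0 .
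\end{equation}
Truncated increments of this kind were used for FCFS workloads by Scheller-Wolf and Sigman \cite{SS}. Applied to remaining service times, they allow preemption.

\begin{lemma}\label{lem:work}
Let $\psi_n(y)=\int_0^yG(x)^n\,dx$, with $\psi_0(y)=y$. If $1\le i\le n\le k$ and $\rho<k-i+1$, then for every $\phi$,
\[
E[\psi_{n-i}(Y_i)]\le I_n\prod_{a=k-i+1}^{k}\frac{a\rho}{a-\rho}.
\]
\end{lemma}

To prove this, let $\psi$ be continuous and nondecreasing with $\psi(0)=0$. Define
\[
\Psi(y)=\int_0^y\psi(z)\,dz,\qquad
\mathcal T\psi(y)=E[\Psi(\min(S,y))]=\int_0^y\psi(z)\bar F(z)\,dz .
\]
Over a busy cycle, $\Psi(Y_i)$ falls by as much as it rises. Its mean rates of fall and rise are therefore equal, even if infinite:
\begin{equation}\label{eq:balance}
E[v_i\psi(Y_i)]=\rho\,E\int_0^{r_{i-1}}\psi(Y_i+z)\bar F(z)\,dz .
\end{equation}
Suppose that $\psi$ is also bounded and concave, hence subadditive. With $a=k-i+1$, Equations \eqref{eq:rate} and \eqref{eq:balance} give
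\[
aE[\psi(Y_i)]-(a-1)E[\psi(Y_i);N<k]\le\rho E[\psi(Y_i)]+\rho E[\mathcal T\psi(Y_{i-1})].
\]
Next apply the same balance to $\sum_{l\ge i}\Psi(r_l)$. Everyone is in service when $N<k$, so
\[
E[\psi(Y_i);N<k]\le E\Big[\sum_{l\ge i}\psi(r_l);N<k\Big]\le\rho E[\mathcal T\psi(Y_{i-1})].
\]
Together, these yield $(a-\rho)E[\psi(Y_i)]\le a\rho E[\mathcal T\psi(Y_{i-1})]$. Truncation and monotone convergence extend this to unbounded concave $\psi$. Finally,
\[
\mathcal T\psi_n(y)=\int_0^yG(x)^n\big(G(x)-G(y)\big)\,dx\le\psi_{n+1}(y).
\]
Iterating down to $\psi_n(Y_0)=I_n$ proves the lemma. \qed

\begin{lemma}\label{lem:wait}
If $1\le m\le k$ and $\rho<k-m+1$, then for every $\phi$, both $E[W_p]$ and $E[W_o]$ are at most $(E[Y_m]+\rho)/(k-m+1-\rho)$.
\end{lemma}

Indeed, let $a=k-m+1$, and let $A(s,t]$ be the work arriving in $(s,t]$. Suppose a customer arrives at time $0$ and leaves at time $T$. While she waits, at least $a$ servers work on jobs other than the $m-1$ longest that she found. Hence $a(T\wedge t-S)\le Y_m+A(0,T\wedge t]$ for every $t>0$. Optional stopping gives $(a-\rho)E[T\wedge t]\le E[Y_m]+a$. It remains to let $t\to\infty$ and subtract $E[S]=1$. \qed

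\medskip
We can now state the facts about equilibria that the welfare analysis needs.

\begin{theorem}\label{thm:eq}
For fixed $k$, $\rho$, and service distribution, $C(\phi)$ is nonnegative and bounded. Furthermore:
\begin{enumerate}
\item Every $\phi\in[0,1]$ is an equilibrium for some fee.
\item If $C>\sup_\phi C(\phi)$, staying ordinary is strictly dominant, and $\phi=0$ is the unique equilibrium.
\end{enumerate}
\end{theorem}

A premium customer waits until fewer than $k$ earlier premium customers remain, and never waits again. As an ordinary customer she would wait at least that long, so $C(\phi)\ge0$. Boundedness follows from Lemmas \ref{lem:work} and \ref{lem:wait} with $i=n=m=1$. The first claim holds with $C=C(\phi)$, and the second is immediate. \qed

\section{Social Welfare Analysis}

Fees are transfers, so the social cost is the mean wait
\[
w(\phi)\triangleq\phi E[W_p]+(1-\phi)E[W_o].
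\]
Both $w(0)$ and $w(1)$ equal the mean wait under FCFS.

Call a customer \emph{unstarted} if she has received no service, and let $w_0$ be the mean time spent unstarted. This time is independent of the customer's own service time. For any $g\ge0$, Little's law therefore gives
\begin{equation}\label{eq:little}
E\Big[\sum_{\text{unstarted }l}g(S_l)\Big]=\lambda E[g(S)]\,w_0 .
\end{equation}
A customer who has started is among the first $k$ of her class, and only ordinary customers are interrupted. So at most $2k$ of those present have started, at most $k$ of these are waiting, and
\begin{equation}\label{eq:w0}
w_0\le w(\phi)\le w_0+k/\lambda .
\end{equation}

\subsection{Non-Integer Loads}

\begin{theorem}\label{thm:order}
Let $\rho\in(0,k)$ be a non-integer, and let $m=k-\lfloor\rho\rfloor$. There are positive constants $c_1,c_2$, depending only on $k$ and $\rho$, such that
\[
c_1I_m\le w(\phi)\le c_2I_m
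\]
for every $\phi$ and every service distribution.
\end{theorem}

The upper bound follows from Lemma~\ref{lem:work} with $i=n=m$, Lemma~\ref{lem:wait}, and $I_m\ge1/(m+1)$.

For the lower bound, note that a customer who arrives at time $t$ stays at least until $t+S$. The number of arrivals with $t<0$ and $t+S>x$ is Poisson with mean $\rho G(x)$. If there are $k$ of them, an ordinary customer arriving at time $0$ waits more than $x$. The same holds for a premium customer, counting only premium arrivals, whose mean number is $\phi\rho G(x)$. A Poisson variable of mean $y$ is at least $k$ with probability at least $e^{-y}y^k/k!$. Integrating over $x$ gives, at every load,
\begin{equation}\label{eq:pigou}
w(\phi)\ge e^{-\rho}\frac{\rho^k}{k!}\,p(\phi)\,I_k .
\end{equation}
This is where Pigou's cost function enters.

Now let $j=\lfloor\rho\rfloor$ and $\gamma=\rho-j>0$. We select two streams of customers, which we call blockers and followers.
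\begin{itemize}
\item If $\phi\rho\ge\gamma/2$, the blockers are the premium customers, and all customers are followers.
\item Otherwise, all customers are blockers, and the followers are the ordinary customers.
\end{itemize}
In both cases a blocker outranks every later follower. Blockers arrive at rate at least $\gamma/2$, and followers at rate at least $j+\gamma/2$.

Among the blockers with $t<0<t+S$, let $-\tau$ be the arrival time of the $m$th earliest. Put $\tau=0$ if there are fewer than $m$. The Poisson estimate above gives
\[
E[\tau]\ge e^{-\rho}(\gamma/2)^mI_m/m! ,
\]
and $E[\tau]\le\rho I_1<\infty$. These $m$ blockers are present throughout $(-\tau,0]$. Hence the followers arriving in that interval receive at most $j\tau$ units of service by time $0$.

Choose $b$ with $G(b)=\gamma/(4\rho)$, and give each customer the weight $\min(S,b)$, whose mean is $1-G(b)$. Followers bring weight at mean rate at least $j+\gamma/4$. For $t<0$, the event $\{-\tau<t\}$ is determined by the customers who arrive before $t$. The followers arriving in $(-\tau,0]$ therefore have mean total weight at least $(j+\gamma/4)E[\tau]$.

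At time $0$, those who have finished carry weight at most $j\tau$, and those who have started but not finished carry at most $2kb$. The rest are unstarted. By \eqref{eq:little} and \eqref{eq:w0},
\[
\frac{\gamma}{4}E[\tau]\le\rho\,w(\phi)+2kb .
\]
Finally, $bG(b)^k\le I_k$. Equation \eqref{eq:pigou} and $p\ge1/\alpha_k$ thus bound $b$ by a multiple of $w(\phi)$ that depends only on $k$ and $\rho$. The lower bound follows. \qed

\subsection{Light Traffic}

In this subsection, the constants in $O(\cdot)$ depend only on $k$. Let $X_1<\dots<X_k$ be the order statistics of $k$ independent variables with density $\bar F$, and let $X_{k+1}=\infty$. Define
\begin{equation}\label{eq:ell}
\begin{split}
d_i&=E\big[G(X_i-X_1)-G(X_{i+1}-X_1)\big],\\
\ell(\phi)&=p(\phi)I_k+(1-\phi)\sum_{i=1}^k\phi^id_i .
\end{split}
\end{equation}

\begin{theorem}\label{thm:light}
For $\rho\le1/4$, uniformly in $\phi$ and in the service distribution,
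\[
w(\phi)=\frac{\rho^k}{k!}\,\ell(\phi)\left(1+O\big(\rho^{1/(k+1)}\big)\right).
\]
\end{theorem}

At $\phi=0$ the leading term is that of \cite{BS}. For $k=1$ we get $\ell(\phi)=K/2+(1-K/2)\phi(1-\phi)$, which agrees with the exact formula of \cite{CS}. For exponential service, $d_i=I_k=1/k$ and $\ell$ is constant, as it must be. The proof has four steps.

\medskip\noindent\emph{Step 1: a sharp bound on $Y_k$.} Let $\chi_0(y)=y$ and $\chi_{n+1}=\mathcal T\chi_n$. By induction,
\[
\chi_n(y)=\frac1{n!}\int_0^y\big(G(x)-G(y)\big)^n dx .
\]
Thus $\chi_n\le\psi_n$ and $\chi_k(\infty)=I_k/k!$. We claim that
\begin{equation}\label{eq:chi}
\chi_n(y+z)\le\chi_n(z)+3\psi_n(y),\qquad y,z\ge0 .
\end{equation}
This is clear if $n=0$ or $y=0$. If $z\le2y$, the left side is at most $\psi_n(3y)\le3\psi_n(y)$. If $z>2y$, then $(y+z)\bar F(z)\le3(z-y)\bar F(z)\le3G(y)$. By concavity of $\psi_{n-1}$,
\begin{align*}
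\chi_n(y+z)-\chi_n(z)&\le y\bar F(z)\psi_{n-1}(y+z)\le(y+z)\bar F(z)\psi_{n-1}(y)\\
&\le3G(y)\psi_{n-1}(y)\le3\psi_n(y),
\end{align*}
which proves \eqref{eq:chi}.

Take $\psi=\chi_{k-i}$ in \eqref{eq:balance}. Lemma~\ref{lem:work} gives $E[\psi_{k-i}(Y_i)]\le(2\rho)^iI_k$, so \eqref{eq:rate} and \eqref{eq:chi} imply
\[
E[\chi_{k-i}(Y_i)]\le\rho E[\chi_{k-i+1}(Y_{i-1})]+3\rho(2\rho)^iI_k .
\]
Iterating from $i=k$ to $i=1$, we obtain
\begin{equation}\label{eq:Yk}
E[Y_k]\le\frac{\rho^k}{k!}I_k\big(1+O(\rho)\big).
\end{equation}

\noindent\emph{Step 2: charging waits to arrivals.} At each arrival, imagine that no more customers will come. Charge the newcomer her own wait $\Delta'$ and the additional wait $\Delta''$ that she causes the others. Over a busy cycle, the charges telescope to the actual total wait. Hence $w(\phi)=E[\Delta']+E[\Delta'']$.

For an ordinary newcomer, $\Delta'\le Y_k$ by \eqref{eq:rate}. For a premium newcomer, the same bound holds within the premium class, which is an FCFS queue of load $\phi\rho$. The argument for \eqref{eq:pigou} applies to $\Delta'$ as well. With \eqref{eq:Yk}, this shows
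\begin{equation}\label{eq:own}
E[\Delta']=\frac{\rho^k}{k!}p(\phi)I_k\big(1+O(\rho)\big).
\end{equation}

Without further arrivals, customers take the first available server in order of rank. Inserting a job of length $S$ raises each coordinate of the sorted vector of server release times by between $0$ and $S$. Later assignments preserve this, since they are monotone and commute with time shifts. Only customers ranked below the first $k$ can be delayed. So, if the newcomer finds $N$ customers,
\[
0\le\Delta''\le S(N+1-k)^+ .
\]
In particular, $E[\Delta'';N>k]\le2E[(N-k)^+]=2\rho w(\phi)$.

Let $\Sigma$ be the state of the system, that is, the ranked list of classes and remaining service times. Set $f(\Sigma)=E[\Delta''\mid\Sigma]$ if $N=k$, and $f(\Sigma)=0$ otherwise. Then $0\le f\le1$ and
\begin{equation}\label{eq:split}
0\le w(\phi)-E[\Delta']-E[f(\Sigma)]\le2\rho w(\phi).
\end{equation}

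\noindent\emph{Step 3: comparison with infinitely many servers.} Feed the same customers to an infinite-server system, with state $\Sigma^\infty$ and population $N^\infty\le N$. By Little's law,
\[
P(N\ne N^\infty)\le E[N-N^\infty]=\rho w(\phi).
\]
Since $N^\infty$ is Poisson with mean $\rho$, we get $E[f(\Sigma)]\le\rho^k/k!+\rho w(\phi)$. As $w(\phi)$ is finite and $3\rho\le3/4$, Equations \eqref{eq:own} and \eqref{eq:split} give $w(\phi)=O(\rho^kI_k)$.

For $x>0$, let $\mathcal E$ be the event that the $k$-server system is empty at time $-x$, exactly $k$ customers arrive in $(-x,0]$, and each of them has $t+S>0$. On $\mathcal E$ the two states agree at time $0$. The mean number of busy servers is $\rho$, so $P(N=0)\ge1-\rho$ and
\[
P(\mathcal E)\ge(1-\rho)e^{-\rho x}\frac{\rho^k(1-G(x))^k}{k!}.
\]
It follows that
\begin{align*}
\big|E[f(\Sigma)]-E[f(\Sigma^\infty)]\big|
&\le P(N\ne N^\infty)+P(N^\infty=k)-P(\mathcal E)\\
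&\le\rho w(\phi)+\frac{\rho^k}{k!}\big(\rho+\rho x+kG(x)\big).
\end{align*}
Choose $x=I_k\rho^{-k/(k+1)}$. Since $xG(x)^k\le I_k$, we have $G(x)\le\rho^{1/(k+1)}$. The right side is then $O(\rho^{k+1/(k+1)}I_k)$.

\medskip\noindent\emph{Step 4: the cost of one preemption.} Given $N^\infty=k$, the classes are independent of the times. The $k$ pairs of ages and residuals are independent, with $P(\text{age}\in da,\ \text{residual}>t)=\bar F(a+t)\,da$.

A newcomer displaces the $i$th youngest customer when she and the $i-1$ younger customers are premium and that customer is ordinary. This has probability $\phi^i(1-\phi)$. The displaced customer waits until the first of the other $k$ jobs ends. Her mean wait is
\[
k!\int_0^\infty\!\!\int_{0<a_1<\dots<a_k}\bar F(t)\,\bar F(a_i)\prod_{l\ne i}\bar F(a_l+t)\,da\,dt .
\]
Let $x_1<\dots<x_k$ list $t$ and the numbers $a_l+t$ for $l\ne i$. Then $a_i$ ranges over $(x_i-x_1,\,x_{i+1}-x_1)$, where $x_{k+1}=\infty$. Integrating out $a_i$ shows that the expression equals $d_i$. Therefore
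\[
E[f(\Sigma^\infty)]=e^{-\rho}\frac{\rho^k}{k!}(1-\phi)\sum_{i=1}^k\phi^id_i .
\]
Combine this with \eqref{eq:own}, \eqref{eq:split}, and Step 3. Since $\ell(\phi)\ge I_k/\alpha_k$, all errors are of the stated relative size. \qed

\subsection{Integer Loads}\label{sec:integer}

\begin{theorem}\label{thm:integer}
Let $j\in\{1,\dots,k-1\}$. There is a constant $c>0$, depending only on $k$, with the following property. For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that, whenever $|\rho-j|\le\delta$, some service distribution on three points satisfies
\[
w(0)/w(\varepsilon)\ge c/\varepsilon .
\]
\end{theorem}

Let $m=k-j$. Informally, $m$ long jobs leave the other $j$ servers critically loaded, so under FCFS a small disturbance creates a lasting backlog. This is the effect identified in \cite{BM}. If a small fraction of customers buy priority, a long job is usually ordinary, and bursts of short premium jobs interrupt it. The capacity released is enough to drain the backlog.

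For the proof, we drop the normalization $\mu=1$, since the ratio does not depend on the time unit. Customers are of three kinds:
\begin{center}
\begin{tabular}{lccc}
 & long & medium & short\\ \hline
service time & $1$ & $\delta$ & $\sigma$\\
arrival rate & $\varepsilon\delta$ & $1$ & $\nu/\sigma$
\end{tabular}
\end{center}
Here $\nu=\rho-\delta-\varepsilon\delta\in[j-3\delta,\,j]$. Given $\varepsilon$, we first take $\delta\le1/6$ small enough, and then, given $\rho$, take $\sigma<\delta$ small enough. Constants in $O(\cdot)$ depend only on $k$, while those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$.

\medskip\noindent\emph{Step 1: the cost of FCFS.} Consider three independent events:
\begin{itemize}
\item at least $m$ long customers arrive in $(-1,-1/2)$;
\item at least $k+3$ medium customers arrive in $(-1/2,0)$;
\item at least $j/2-2\delta$ units of short work arrive in $(-1/2,0)$.
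\end{itemize}
The probability of the third tends to $1$ as $\sigma\to0$. So all three occur with probability at least $c'(\varepsilon\delta)^m$, where $c'>0$ depends only on $k$.

In that case, the arrivals in $(-1/2,0)$ receive at most $j/2$ units of service by time $0$. At least $(k+1)\delta$ units of medium and short work remain. At most $k$ customers have started under FCFS, so at least $\delta$ units are unstarted. Equation \eqref{eq:little} with $g(S)=S$ gives
\begin{equation}\label{eq:fcfs}
w(0)\ge (c'/k)\,\varepsilon^m\delta^{m+1}.
\end{equation}

\noindent\emph{Step 2: a good event.} From now on $\phi=\varepsilon$. Let $V$ be the short work present at time $0$. Equation \eqref{eq:little} with $g(S)=S\mathbf 1\{S=\sigma\}$ and Equation \eqref{eq:w0} give
\begin{equation}\label{eq:short}
w(\varepsilon)\le(E[V]+k\sigma)/\nu\le2E[V]+2k\sigma .
\end{equation}

Let $A_\sigma(s,t]$ be the short work, and $M(s,t]$ the number of medium customers, arriving in $(s,t]$. Let $\xi(t)$ be the indicator that at least $j+1$ short premium customers arrive in $(t-\sigma,t]$. All such customers are still present at time $t$. We have
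\[
E[\xi(t)]\ge\kappa\triangleq P\big(\mathrm{Poisson}(\varepsilon/2)\ge j+1\big)>0 .
\]
Put $z=m+2$, $B=2(2k+z+1)$, and $h=B\delta/\kappa$. We take $\delta$ small enough that $2h\le B$. Define
\begin{align*}
Z(t)&=\sup_{s\le t}\big\{A(s,t]-(j+\tfrac12)(t-s)\big\},\\
Z'(t)&=\sup_{s\le t}\big\{M(s,t]-\kappa(t-s)/(2\delta)\big\},\\
\eta&=k\sigma+\sup\big\{A_\sigma(s,t]-j(t-s)\big\}+\sup\int_s^t(\kappa-\xi(y))\,dy ,
\end{align*}
where the last two suprema are over $-2B\le s\le t\le0$.

Let $\theta=\ln(1/\delta)$. For small $\delta$,
\[
\ln E\big[e^{\theta A(0,1]}\big]\le1+(j+\delta)\theta e^{\theta\delta}\le(j+\tfrac12)\theta,
\qquad e^\theta-1\le\frac{\theta\kappa}{2\delta}.
\]
The maximal inequality for exponential supermartingales then gives $P(Z(t)>x)\le\delta^x$ and $P(Z'(t)>x)\le\delta^x$ for all $x\ge0$.

Moreover, $\eta\to0$ in probability as $\sigma\to0$. For the first supremum this follows from $\nu\le j$ and Doob's inequality. For the second, values of $\xi$ more than $\sigma$ apart are independent, so its integral over a fixed interval has vanishing variance. Boundedness of $\xi$ makes the convergence uniform in the endpoints.

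Let $\mathcal G$ be the event that
\[
Z(0),\ Z(-B),\ Z(-2B),\ Z'(0),\ Z'(-h)\le z\quad\text{and}\quad\eta\le\delta^z .
\]
For small $\sigma$, we have $P(\mathcal G^c)\le6\delta^z$.

\medskip\noindent\emph{Step 3: only recent long customers matter.} Call a time \emph{free} if $N<k$, and let $u(t)$ be the supremum of the free times up to $t$. Everyone present is served at a free time. At most $k$ customers are present at $u(t)$, and all servers are busy on $(u(t),t)$. In particular, $V\le k+Z(0)$, so
\begin{equation}\label{eq:bad}
E[V;\mathcal G^c]\le6(k+z)\delta^z+E[(Z(0)-z)^+]=O(\delta^{m+2}).
\end{equation}

Now assume $\mathcal G$. For $t\in\{0,-B,-2B\}$, let $u=u(t-B)$, and let $y$ be the amount of free time in $[t-B,t]$. Comparing the work done in $(u,t]$ with the work available gives
\[
k(t-u-y)\le k+z+(j+\tfrac12)(t-u).
\]
Since $k\ge j+1$, we get $ky\ge B/2-k-z>k$. Thus $y>1$, and everyone present at time $t-B$ has left by time $t$.

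It follows that $u(0)\ge-B$ and $u(-B)\ge-2B$. Also, every long customer present during $[-2B,0]$ arrived in $(-3B,0]$. Let $n$ be the number of long arrivals in $(-3B,0]$. If $n\le m$, medium and short customers hold at least $j$ servers on $(u(0),0)$. Bounding their combined work gives
\begin{equation}\label{eq:critical}
V\le k\delta+\delta M(u(0),0]+\eta .
\end{equation}

\noindent\emph{Step 4: three cases.} We divide $E[V;\mathcal G]$ according to the long arrivals.

(a) Suppose $n>m$. This has probability at most $(3B\varepsilon\delta)^{m+1}$, and $V\le k+z$. The contribution is $O((\varepsilon\delta)^{m+1})$.

(b) Suppose $n=m$ and all $m$ are premium. This has probability at most $(3B\varepsilon^2\delta)^m$ and is independent of the medium arrivals. By \eqref{eq:critical}, $V\le\delta(k+1+M(-B,0])$. The contribution is $O(\varepsilon^{2m}\delta^{m+1})$, which is $O((\varepsilon\delta)^{m+1})$.

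(c) Otherwise, at every non-free time $t\in[-2B,0]$, medium and short customers hold at least $j+\xi(t)$ servers. This is clear if fewer than $m$ long customers are in service. If $m$ are in service, one of them is ordinary, so every premium customer present is in service. This rules out $\xi(t)=1$, as $m+j+1>k$.

We use this extra capacity to repeat Step 3 on the time scale of the medium jobs. For $t\in\{0,-h\}$, let $u=u(t-h)\ge-2B$, and let $y$ be the amount of free time in $[t-h,t]$. Counting only medium and short work,
\[
\int_u^t(j+\xi(s))\,ds-ky\le k\delta+A_\sigma(u,t]+\delta M(u,t].
\]
The definitions of $\eta$ and $Z'(t)$ now give
\[
ky\ge\frac{\kappa(t-u)}2-(k+z)\delta-\eta\ge\frac{B\delta}2-(k+z+1)\delta=k\delta .
\]
Thus $y\ge\delta$. Hence $u(0)\ge-h$, and every medium customer present during $(-h,0]$ arrived after time $-2h$. Let $n'=M(-2h,0]$.

If $n+n'\le m$, short customers hold at least $j$ servers on $(u(0),0)$, and so $V\le\eta\le\delta^{m+2}$. If $n+n'>m$, Equation \eqref{eq:critical} gives $V\le(k+1+n')\delta$. Unconditionally, $n+n'$ is Poisson with mean $O_\varepsilon(\delta)$, so
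\[
E[k+1+n';\,n+n'>m]=O_\varepsilon(\delta^{m+1}).
\]
The contribution of case (c) is therefore $O_\varepsilon(\delta^{m+2})$.

Adding the three cases and using \eqref{eq:short} and \eqref{eq:bad}, we obtain
\[
w(\varepsilon)\le O\big((\varepsilon\delta)^{m+1}\big)+O_\varepsilon(\delta^{m+2})+2k\sigma .
\]
For small $\delta$, and then small $\sigma$, the last two terms are each at most $(\varepsilon\delta)^{m+1}$. Comparison with \eqref{eq:fcfs} completes the proof. \qed

\subsection{Price of Anarchy}

We measure inefficiency as in \cite{CS}, where the bound also ranges over all fees.

\begin{definition}
For a given load, fee, and service distribution, the \emph{price of anarchy} is the supremum of $w(\phi)$ over the equilibria, divided by $\inf_{\phi\in[0,1]}w(\phi)$. Let $PoA_k(\rho)$ be its supremum over all fees and all service distributions of finite variance.
\end{definition}

\begin{theorem}\label{thm:poa}
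In the two-class $M|G|k$ queue with preemptive-resume priority:
\begin{enumerate}
\item For each fixed $k$, $PoA_k(\rho)=\alpha_k+O(\rho^{1/(k+1)})$ as $\rho\to0$.
\item $PoA_k(\rho)<\infty$ for every non-integer $\rho\in(0,k)$.
\item For $j=1,\dots,k-1$, we have $PoA_k(j)=\infty$, and $PoA_k(\rho)\to\infty$ as $\rho\to j$.
\end{enumerate}
All three statements remain true if only fees that induce a unique equilibrium are allowed.
\end{theorem}

By Theorem~\ref{thm:eq}, $PoA_k(\rho)$ is the supremum of $\sup w/\inf w$ over service distributions. The ratio $w(0)/\inf w$ is attained by a fee that induces a unique equilibrium, and all our lower bounds use this ratio. The second and third claims thus follow from Theorems \ref{thm:order} and \ref{thm:integer}.

For the first claim, Theorem~\ref{thm:light} allows us to replace $w$ by $\ell$. Let $H=1-G$, the distribution function with density $\bar F$. By \eqref{eq:ell},
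\[
d_1+\dots+d_i=E[H(X_{i+1}-X_1)] .
\]
Since $H$ is nondecreasing and concave with $H(0)=0$,
\[
H(X_{i+1})-H(X_1)\le H(X_{i+1}-X_1)\le H(X_{i+1}).
\]
The $H(X_i)$ are uniform order statistics, so $E[H(X_i)]=i/(k+1)$, and this also holds for $i=k+1$. Hence every partial sum of the numbers $d_i-1/(k+1)$ lies in $[0,1/(k+1)]$. Summation by parts gives
\[
0\le\sum_{i=1}^k\phi^i\Big(d_i-\frac1{k+1}\Big)\le\frac{\phi}{k+1}.
\]
Multiplying by $1-\phi$ and using $(1-\phi)\sum_{i=1}^k\phi^i=1-p(\phi)$, we find
\[
0\le\ell(\phi)-p(\phi)I_k-\frac{1-p(\phi)}{k+1}\le\frac1{4(k+1)} .
\]
Recall that $I_k\ge1/(k+1)$ and $1/\alpha_k\le p\le1$. Also, $\alpha_k\ge1/p(1/2)\ge4/3$. For any two strategies $\phi$ and $\phi'$, it follows that
\begin{equation}\label{eq:final}
\ell(\phi)\le I_k+\frac1{4(k+1)}\le I_k+\frac{\alpha_k-1}{k+1}\le\alpha_k\,\ell(\phi').
\end{equation}

To see that $\alpha_k$ cannot be lowered, let $\phi^*=(k+1)^{-1/k}$, which minimizes $p$. Then $\ell(0)=I_k$ and $\ell(\phi^*)\le I_k/\alpha_k+1$. Their ratio tends to $\alpha_k$ as $I_k\to\infty$. Such distributions exist: let $S=L$ with probability $1/(2L)$, and otherwise let $S$ be the constant that makes $E[S]=1$. Then $G\ge1/4$ on $[0,L/2]$, so $I_k\to\infty$ with $L$. \qed

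\section{Comparison to the Non-Preemptive Queue}

Without preemption, each service time can be drawn when its service begins. The law of the number in system then does not depend on which waiting customer is selected. By Little's law, the mean wait equals the FCFS value $w(0)$ for every $\phi$. The price of anarchy is thus $1$ for any number of servers, as noted for one server in \cite{CS}.

Our estimates therefore also compare the two disciplines. In the light traffic limit, Equation \eqref{eq:final} gives
\[
\frac1{\alpha_k}\le\frac{\ell(\phi)}{\ell(0)}\le\frac54 .
\]
So preemption can divide the mean wait by a factor that grows like $k/\ln k$, but it cannot add more than a quarter. At a fixed non-integer load, the two disciplines are within constant factors of each other. At an integer load, preemption can be better by an arbitrarily large factor, even though a customer's class carries no information about her service time.

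\section{Conclusions}

We studied the worst-case price of anarchy of buying preemptive priority in an unobservable $M|G|k$ queue. In light traffic with $I_k$ large, the social cost is asymptotically proportional to that of Pigou's network of degree $k$. This identifies the single-server bound of $4/3$ as the first of the constants $\alpha_k$. For $k\ge2$, however, light traffic is not the worst case, and no bound holds uniformly over service distributions at the loads $1,\dots,k-1$. These are the only such loads.

Each fixed service distribution still has a finite price of anarchy, by Lemma~\ref{lem:wait} and Equation \eqref{eq:pigou}. For $k\ge2$, we have not determined the exact value of $PoA_k(\rho)$ between integers, its rate of growth near them, or which mixed equilibria are stable.

\end{document}
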